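# Hatching the Dragon in Fewer Steps: Short Proofs of the Reductions from Attention to Graph Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Kosowski, Uznański, Chorowski, Stamirowska and Bartoszkiewicz (2025) connect attention to local graph dynamics through two reductions. Their tensor architecture BDH-GPU is, up to LayerNorms, a special case of their graph architecture BDH, with $O(nd)$ parameters and $O(nd)$ state per layer. Its linear attention, in dimension $n$, approximates general attention on contexts of length close to $n$.

We give simpler proofs of both statements. The first follows from one matrix identity, which handles parameters and state together. It uses $n(d+1)$ synapses instead of $2nd$, which is optimal in the worst case. The second was previously supported by a martingale proof sketch. We prove it by applying the Johnson–Lindenstrauss lemma to the attention state, and bounding the norm of that state by expanding a square.

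## 1 Introduction

The Dragon Hatchling paper (Kosowski et al., 2025), called *the source* below, presents its theory as a chain of reductions, with no statement labelled as a theorem. Its central result is the simulation of BDH-GPU by BDH (source Observation 4 and Claims 3, 4 and 9). The link to general attention is the approximation result for linear attention (source Claims 7 and 8). This paper proves both, without relying on any result of the source.

### 1.1 Motivation

Each reduction has one obstacle. For the simulation, it is sign: tensors have signed entries, while graphs have non-negative weights. For the approximation, it is the accumulation of noise: $t$ errors of size $\varepsilon$ must add up to about $\varepsilon\sqrt t$ rather than $\varepsilon t$, although they share one query and one random projection.

The source treats both obstacles term by term. Both become easier when the matrix involved is treated as a whole.

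### 1.2 Intuition of results: one offset and one square

**Signs.** Adding a large constant to the encoder makes it non-negative. The resulting error is proportional to the total activity of the neurons. One extra node can measure this activity, and the decoder can subtract it.

**Noise.** Attention multiplies the query by a state matrix $M$, so the error of a random projection is governed by $\|M\|_F$. Writing a value $v$ under a unit key $u$ gives

$$\|M+vu^T\|_F^2=\|M\|_F^2+2\langle v,Mu\rangle+\|v\|^2 .$$

In BDH, keys and queries coincide, so $Mu$ is the attention output at this very step. Small outputs therefore keep the state small. Conversely, a small state gives a small output on a fresh random query. Together, these facts give a quadratic inequality for the norm of the state.

### 1.3 Contribution of this work

**Claim 1 (informal overview).**

- BDH-GPU without LayerNorms is simulated exactly by BDH, using circuits with $d+1$ hidden nodes. With linear preparation of values, as in the source, $n(d+1)$ synapses suffice (Claim 2). This number cannot be reduced in general (Claim 3).
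- Linear attention approximates general attention with error $O(\sqrt\delta)$ for $t<\delta n/((C+1)\log n)$ steps, if each key depends on at most $C$ earlier ones (Claim 4).
- If the attention outputs are bounded, no randomness of the input is needed (Observation 3).

Sections 2.3 and 3.4 compare the proofs with those of the source, which are the only earlier proofs we know of.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the entrywise product, and $\mathbf 1_k$ for the all-ones vector in $\mathbb R^k$. Entrywise positive and negative parts satisfy $W=W^+-W^-$, with $W^\pm\ge0$. Logarithms are natural.

**Graphs and circuits.** A graph is a non-negative square matrix, and its edges are its non-zero entries. The class $\mathcal G^2(n,m)$ consists of the restrictions of $H^2$ to the $n$ neurons, where $H$ is a graph with at most $m$ edges on the neurons and some hidden nodes. Such a graph counts as $O(m)$ parameters.

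If $B\in\mathbb R^{n\times r}$ and $B'\in\mathbb R^{r\times n}$ are non-negative, then

$$BB'\in\mathcal G^2(n,2nr),\qquad\text{by taking } H=\begin{pmatrix}0&B\\ B'&0\end{pmatrix}.\tag{1}$$

## 2 From tensors to graphs: one identity for parameters and state

### 2.1 Definition of the state-space systems

Both architectures are instances of the following recurrence over time $t$ and layers $l=1,\dots,L$:

$$
\begin{aligned}
x_{t,l}&=x_{t,l-1}+(F_x\,y_{t,l-1})^+,\\
y_{t,l}&=(F_y\,\sigma_{t-1,l}\,x_{t,l})^+\odot x_{t,l},\\
\sigma_{t,l}&=\big(\sigma_{t-1,l}+(A\,y_{t,l-1}\,x_{t,l}^T)\odot G_s\big)\,U .
\end{aligned}\tag{2}
$$

The inputs $x_{t,0},y_{t,0}\in\mathbb R^n$ are non-negative, and the states $\sigma\in\mathbb R^{n\times n}$ start at zero. The positional matrix $U$ may be arbitrary.

- **BDH-Normfree** is BDH-GPU with its LayerNorms removed, and is the subject of the source's formal simulation claims. It has $F_x=D_xE$, $F_y=D_yE$, $A=I$ and $G_s=\mathbf 1_n\mathbf 1_n^T$. Here $E\in\mathbb R^{d\times n}$, $D_x,D_y\in\mathbb R^{n\times d}$, and $1\le d<n$.
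- **BDH** has $F_x=G_x^e-G_x^i$ and $F_y=G_y^e-G_y^i$ for excitatory and inhibitory graphs, a synapse graph $G_s$, and $A=I$.
- **BDH with value preparation** also permits a sparse non-negative matrix $A$, as in source Claims 4 and 9.

### 2.2 Exact simulation with $d+1$ hidden nodes

**Claim 2 (simulation).** *Fix $E,D_x,D_y$, and put $r=d+1$.*

*(a) For every $D\in\mathbb R^{n\times d}$ there are $G^e,G^i\in\mathcal G^2(n,2nr)$ with $G^e-G^i=DE$. Hence some BDH model with $n$ neurons, the all-ones graph $G_s$, and $O(nd)$ trainable parameters has the same activations as BDH-Normfree on every input.*

*(b) There are a non-negative matrix $A$ with at most $nr$ non-zero entries, a graph $G_s$ with $nr$ edges, and $G_y^e,G_y^i\in\mathcal G^2(n,2nr)$, such that*

$$(G_y^e-G_y^i)\big((A\sigma)\odot G_s\big)=D_yE\,\sigma\qquad\text{for all }\sigma\in\mathbb R^{n\times n}.$$

*Hence BDH with value preparation reproduces the same activations with $nr$ synaptic state variables per layer.*

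*Proof.* Take $c=\max_{i,j}|E_{ij}|$ and define the $n\times n$ matrices

$$
A=\begin{pmatrix}E+c\,\mathbf 1_d\mathbf 1_n^T\\ \mathbf 1_n^T\\ 0\end{pmatrix}\ge0,
\qquad
W=\begin{pmatrix}D&\ -cD\mathbf 1_d&\ 0\end{pmatrix}.
$$

Then

$$WA=DE.\tag{3}$$

Only the first $r$ rows of $A$ and the first $r$ columns of $W$ can be non-zero. By (1), the matrices $W^\pm A$ and $W^\pm=W^\pm I$ all lie in $\mathcal G^2(n,2nr)$.

For (a), take $G^e=W^+A$ and $G^i=W^-A$. Doing so for $D=D_x$ and $D=D_y$ makes the two instances of (2) identical.

For (b), take $D=D_y$, $G_y^e=W^+$ and $G_y^i=W^-$. Let $G_s$ be $1$ on the first $r$ rows and $0$ elsewhere. Then $(A\sigma)\odot G_s=A\sigma$, and (3) gives the stated identity. With $G_x^e,G_x^i$ from (a), induction in (2) shows that the activations agree, and that this model has state $A\sigma_{t,l}$ when BDH-Normfree has state $\sigma_{t,l}$. ∎

Source Claim 9 is the case $\sigma=\sum_{\tau<t}y_{\tau,l-1}x_{\tau,l}^TU^{t-\tau}$ of (b). Source Claim 3 is (a), together with the assertion that graph feed-forward blocks are strictly more expressive. For that assertion, note that $I\in\mathcal G^2(n,2n)$, using one hidden node per neuron. However, $(DEz)^+=z$ for all strictly positive $z$ would force $DE=I$, which is impossible for $d<n$.

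The construction wastes no synapses, and value preparation cannot be dropped from it.

**Claim 3 (optimality).** *Suppose $U$ has no zero column. Let $F$, $G_s$ and $A\ge0$ be $n\times n$ matrices such that*

$$F\big((Ayx^TU)\odot G_s\big)q=D_yE\,yx^TUq\qquad\text{for all }x,y,q\ge0 .$$

*(a) If $D_yE$ has rank $d$ and $E\mathbf 1_n=0$, then $G_s$ has at least $n(d+1)$ edges.*

*(b) If $A=I$ and $D_yE$ has no zero column, then $G_s$ has $n^2$ edges.*

The proof is in Appendix A.1.

### 2.3 Comparison to other constructions

**Sign splitting.** The source splits both $E$ and $D$ by sign, and cross-wires the parts through $2d$ hidden nodes. It then embeds these nodes among the neurons to obtain sparse attention. Storing the encoded values on a few designated neurons is the source's idea, and we keep it. That proof is already short, so the gain in length is modest. Identity (3) removes the cross-wiring, gives both claims at once, and nearly halves the state.

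**Offsets in neural models.** Removing negative weights by adding a bias and cancelling it through a separate pathway is the idea of Parisien, Anderson and Eliasmith (2008). Here it is applied to the encoder alone. Fanthomme and Monasson (2021) observed empirically that sign-constrained recurrent networks acquire one extra connectivity mode.

## 3 From general to linear attention: bounding the state by its outputs

### 3.1 Setting and statement

Let $\phi:\Lambda\times\Lambda\to[-1,1]$ be an affinity function. Let $f$ map $\Lambda$ to the unit sphere of $\mathbb R^\nu$, with

$$|\langle f(q),f(k)\rangle-\phi(q,k)|\le\eta\qquad\text{for all }q,k\in\Lambda.$$

The input consists of keys $k_1,\dots,k_t\in\Lambda$ and values $v_1,\dots,v_t\in\mathbb R^d$. Write $u_\tau=f(k_\tau)$. For a key preparation $f':\Lambda\to\mathbb R^n$, general attention and linear attention return, respectively,

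$$a_\tau=\sum_{s<\tau}\phi(k_\tau,k_s)\,v_s,\qquad a^*_\tau=\sum_{s<\tau}\langle f'(k_s),f'(k_\tau)\rangle\,v_s .$$

**Definition 1.** For $0\le C\le t-1$, the input is *$C$-non-adversarial* if each $\tau$ has a fixed set $I_\tau$ of at most $C$ earlier indices with the following property. Either $I_\tau$ contains all earlier indices, or $u_\tau$ is uniform on the sphere and independent of $(u_s,v_s)_{s<\tau,\ s\notin I_\tau}$.

For a given sequence of values, this is the source's condition on keys, with sampling "at random" on the sphere read as uniform sampling. Appendix A.2 treats weaker readings. Every input qualifies with $C=t-1$.

**Claim 4 (linear attention).** *Fix $\delta>0$ and $p\ge1$, and let $n$ be sufficiently large in terms of $\delta$ and $p$. There is a random key preparation $f'$, whose law depends only on $f$ and $n$, with the following property. For every $C$-non-adversarial input, independent of $f'$, with $\|v_\tau\|\le c_2$ and*

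$$t<\frac{\delta n}{(C+1)\log n},$$

*we have*

$$\max_{\tau\le t}\|a^*_\tau-a_\tau\|\le c_2\big(30p\sqrt\delta+t\eta\big).$$

*The bound fails with probability at most $4n^{-p}$ over $f'$, plus $\sqrt2\,n^{-p/\delta}$ over the input.*

With $\eta=O(n^{-100})$, the error is $O(\sqrt\delta)$ with high probability, which is source Claim 8. The source's assumptions $\nu=\mathrm{poly}(n)$ and $\|v_\tau\|\ge c_1$ are not needed.

By scaling, assume $c_2=1$. Define the ideal state, its output, and its largest norm:

$$M_\tau=\sum_{s<\tau}v_su_s^T,\qquad b_\tau=M_\tau u_\tau,\qquad \mu=\max_{\tau\le t}\|M_\tau\|_F .$$

Then $\|b_\tau-a_\tau\|\le t\eta$. If $\nu\le n$, padding $f$ with zeros gives $a^*_\tau=b_\tau$, and we are done.

So let $\nu>n$, and put $f'=Pf$, where $P\in\mathbb R^{n\times\nu}$ has independent $\mathcal N(0,1/n)$ entries. Set $\varepsilon=5\sqrt{p\log n/n}$. For large $n$ we have $\varepsilon<1$ and $t\le n$.

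### 3.2 Two observations valid for every input

We import one result, the Gaussian Johnson–Lindenstrauss bound (see Wainwright, 2019, Examples 2.11 and 2.12). For fixed $z$ and $0<\varepsilon<1$,

$$\Pr\Big[\,\big|\|Pz\|^2-\|z\|^2\big|>\varepsilon\|z\|^2\Big]\le2e^{-n\varepsilon^2/8}.$$

For a unit vector $u$ and $w\neq0$, apply this to $z=w/\|w\|\pm u$ and subtract. This gives

$$\Pr\big[\,|\langle Pw,Pu\rangle-\langle w,u\rangle|>\varepsilon\|w\|\,\big]\le4e^{-n\varepsilon^2/8}\le 4n^{-3p}.\tag{4}$$

**Observation 1 (the state bounds the error).** *For any fixed input, with probability at least $1-4n^{-p}$, we have $\|a^*_\tau-b_\tau\|\le\varepsilon\mu$ for all $\tau\le t$.*

*Proof.* Use orthonormal coordinates on the span of the values, so that each $M_\tau$ has at most $t$ rows. Since $a^*_\tau=M_\tau P^TPu_\tau$, the coordinates of $a^*_\tau-b_\tau$ are $\langle Pw,Pu_\tau\rangle-\langle w,u_\tau\rangle$, where $w$ runs over these rows. Apply (4) to the at most $t^2\le n^2$ pairs $(w,u_\tau)$, and sum the squares over the rows. ∎

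**Observation 2 (the outputs bound the state).** *We have $\mu^2\le t+2\sum_{\tau\le t}\|b_\tau\|$.*

*Proof.* We have $M_1=0$ and $\|M_{\tau+1}\|_F^2-\|M_\tau\|_F^2=\|v_\tau\|^2+2\langle v_\tau,b_\tau\rangle\le1+2\|b_\tau\|$. ∎

Combining the two gives a guarantee that needs no independence between keys.

**Observation 3 (bounded outputs suffice).** *If a fixed input satisfies $\|a_\tau\|\le B$ for all $\tau$, then with probability at least $1-4n^{-p}$,*

$$\max_{\tau\le t}\|a_\tau^*-a_\tau\|\le\varepsilon\sqrt{t(1+2B+2t\eta)}+t\eta .$$

*For fixed $p$, $\eta=O(n^{-100})$ and $t<\delta n/((B+1)\log n)$, this is $O(\sqrt\delta)$.* ∎

### 3.3 Non-adversarial keys keep the state small

*Proof of Claim 4.* Put $R=\sqrt{(C+1)t}$, so that $R\ge C$ and $R\ge\sqrt t$. By the assumption on $t$, we have $6\sqrt p\,R\,\varepsilon\le30p\sqrt\delta$. In view of Observation 1, it suffices to show that $\mu\le6\sqrt p\,R$ except with probability $\sqrt2\,n^{-p/\delta}$.

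**The state bounds the outputs.** Let $N_\tau$ be $M_\tau$ with the terms $s\in I_\tau$ removed. Set

$$Z_\tau=\frac{\|N_\tau u_\tau\|}{\|N_\tau\|_F},\qquad Z=\sum_{\tau\le t}Z_\tau,$$

with $Z_\tau=0$ if $N_\tau=0$. Each removed term has Frobenius norm at most $1$, so $\|b_\tau\|\le C+(\mu+C)Z_\tau$. Observation 2 gives

$$\mu^2\le(2C+1)t+2(\mu+C)Z\le2R^2+2(\mu+R)Z .$$

Subtracting $R^2$ and dividing by $\mu+R$, we get $\mu-R\le R+2Z$. That is,

$$\mu\le2R+2Z.\tag{5}$$

**The sum $Z$ is small.** A standard Gaussian vector in $\mathbb R^\nu$ can be written as $g=\|g\|u$, where $u$ is uniform on the sphere and independent of $\|g\|$, and $\mathbb E\|g\|^2=\nu$. By Jensen's inequality, every unit vector $w$ satisfies

$$\mathbb E\,e^{\nu\langle w,u\rangle^2/4}\le\mathbb E\,e^{\langle w,g\rangle^2/4}=\sqrt2 .\tag{6}$$

Conditionally on a non-zero $N_\tau$, the key $u_\tau$ is uniform. Moreover, $Z_\tau^2$ is a convex combination of the numbers $\langle w,u_\tau\rangle^2$, where $w$ runs over the normalized non-zero rows of $N_\tau$. Convexity and (6) give $\mathbb E\,e^{\nu Z_\tau^2/4}\le\sqrt2$.

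By convexity again, the average $Z/t$ satisfies the same bound, whatever the dependence between the $Z_\tau$. Since $\nu/t>(\log n)/\delta$, Markov's inequality gives

$$\Pr\big[Z>2\sqrt{pt}\,\big]\le\sqrt2\,e^{-p\nu/t}\le\sqrt2\,n^{-p/\delta}.$$

Outside this event, (5) gives $\mu\le2R+4\sqrt{pt}\le6\sqrt p\,R$. ∎

### 3.4 Comparison to other analyses of linear attention

**The martingale approach.** The source also prepares keys by a Johnson–Lindenstrauss map. Its sketch makes the map odd and argues that the signs of the pairwise errors are mostly independent. It then splits their scalar sum into $O(C)$ martingales and applies Azuma's inequality to each. None of these steps is needed above.

The sketch also pays one logarithm for the projection and another for Azuma's inequality. It accordingly works under $t<\delta n/\log^2n$, although the claim has a single logarithm. The present proof reaches the stated range, for vector values and for all times simultaneously.

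**Sketching and perceptrons.** Observation 1 is the standard argument for approximate matrix multiplication (Sarlós, 2006). Such arguments have been applied to attention in Linformer (Wang et al., 2020) and PolySketchFormer (Kacham et al., 2023). The expansion in Observation 2 is the one used in the perceptron convergence proof (Novikoff, 1962). What we add is to recognize the cross term as the attention output, and to close the resulting loop in (5).

**Retrieval capacity.** Guo et al. (2026) obtain superlinear capacity for linear attention with specially chosen keys and values. Their problem is the retrieval of stored values, whereas Claim 4 concerns the approximation of a prescribed affinity.

## 4 Conclusions

**Takeaways for the two architectures.** Passing from signed tensors to non-negative circuits costs one hidden node. The error of passing from general to linear attention is controlled by the size of the attention outputs. Independence of keys is one way to keep those outputs small.

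**Scope.** As in the source, the simulation concerns the dynamics without LayerNorms, and its sparse-state form uses value preparation. Also as in the source, the prepared keys in Claim 4 may have negative coordinates. Preparing keys in the positive orthant is a separate question.

## A Deferred proofs and variants

The proofs of Claims 2 and 4 do not depend on this appendix.

### A.1 Proof of Claim 3

Fix $j$ and choose $i$ with $U_{ij}\ne0$. Take $x=e_i$ and $q=e_j$, and let $y$ run over the standard basis. After dividing by $U_{ij}$, we get

$$F\,\mathrm{diag}(G_se_j)\,A=D_yE .$$

So the row space of $D_yE$ lies in the span of the rows of $A$ indexed by the support of column $j$ of $G_s$.

In case (a), this row space has dimension $d$ and consists of vectors with coordinate sum zero. If the support had size at most $d$, the selected rows of $A$ would be a basis of this space. They would then be non-zero, non-negative and of sum zero, which is impossible. Hence every column of $G_s$ has at least $d+1$ edges.

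In case (b), a zero entry of $G_se_j$ would give a zero column of $D_yE$. ∎

### A.2 Weaker assumptions on keys

Uniformity of keys enters the proof of Claim 4 only through (6). The claim therefore holds for all key distributions satisfying that bound. One example is the uniform distribution on $\{\pm\nu^{-1/2}\}^\nu$, whose one-dimensional marginals have even moments at most those of $\mathcal N(0,1/\nu)$.

Independence alone does not suffice for a Gaussian projection, since constant keys are independent. Repeating one key–value pair $t-1$ times produces an error of order $t/\sqrt n$. For centred keys, however, pairwise independence already controls each individual output, with a weaker probability bound.

**Observation 4.** *Keep the setting of Section 3.1 and the bound on $t$, with fixed values of norm at most $1$. In place of Definition 1, assume only that $\mathbb E\langle u_s,u_\tau\rangle=0$ for all $s<\tau$ outside a set $I_\tau$ of size at most $C$. Then, for each $\tau$, we have $\|a^*_\tau-a_\tau\|\le\sqrt\delta+t\eta$ with probability at least $1-4/\log n$.*

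*Proof.* Expanding the square gives $\mathbb E\|M_\tau\|_F^2\le(2C+1)t$. For fixed $w$ and a fixed unit vector $u$, the variable $\langle Pw,Pu\rangle$ has mean $\langle w,u\rangle$ and variance $(\|w\|^2+\langle w,u\rangle^2)/n\le2\|w\|^2/n$. Summing over the rows of $M_\tau$ gives

$$\mathbb E\|a^*_\tau-b_\tau\|^2\le\frac{2(2C+1)t}{n}\le\frac{4\delta}{\log n}.$$

Markov's inequality completes the proof. ∎
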